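# Gradient Agreement and the Optimal Sample Size for Outlier-Robust Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many robust variants of SGD inspect $k$ sampled components and form a step from their losses and gradients. We determine, up to logarithmic factors, how much robustness such methods can have in dimension $n$. For Gaussian linear systems in which a fraction $\beta$ of the sampled equations is arbitrary, loss filtering stops contracting at $\beta\approx n^{-1/2}$, whatever the sample size. We show that the optimal threshold for rotation-equivariant methods with $2\le k\le n$ is
$$\beta\approx\max\{n^{-1/4},\,(k/n)^{1/3}\}.$$
Thus two gradients are much better than one, no sample size up to $n^{1/4}$ improves on two, and a constant corruption fraction requires $k\approx n$. With additive gradient noise, the optimal error floor is $\beta\,(n/(1+\beta k))^{1/4}$ times the noise level whenever this factor exceeds one. The upper bounds hold for general smooth Polyak–Łojasiewicz objectives with sub-exponential noise. They come from a rule that reverses harmful gradients instead of discarding them.

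## 1 Introduction

Consider minimizing an average $F_G$ of good component losses on $\mathbb R^n$, when each sampled component is an outlier with probability $\beta$. An outlier may report any loss and any gradient. Loss filtering, gradient clipping and robust aggregation all respond with an update of the form
$$x_{t+1}=x_t-\Psi_t\big(\text{losses and gradients of }k\text{ sampled components}\big).\tag{1}$$

Haddock, Ma and Rebrova [1] make the sample size $k$ a design parameter. Their Quantile-$k$-Loss SGD (Q$k$L-SGD) steps along a component drawn from the lower $q$-quantile of the sampled losses. They prove linear convergence when $k$ scales with the number of outliers and with the number $r_{\rm sc}$ of good components needed for strong convexity. For a linear system, $r_{\rm sc}\ge n$. For smaller $k$, they obtain an error floor under the assumption that outliers are rarely selected.

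This leaves a basic question. *What is the best robustness available at a given sample size, and does loss filtering attain it?* We show that the answer is governed by one quantity,
$$B:=\beta\left(\frac{n}{1+\beta k}\right)^{1/4}.\tag{2}$$

Our contributions are the following.

- **A gradient-agreement method.** We weight sampled gradients by their agreement with other, equally untrusted, sampled gradients, and allow negative weights. For $k=2$ a step costs $O(n)$ operations (Section 2).

- **A convergence guarantee.** Up to logarithmic factors, the method converges linearly to an error floor of $B+B^{2/3}$ times the noise level. Under interpolation it converges to the exact solution when $B$ is small (Theorem 1).

- **A matching impossibility theorem.** Once $B$ exceeds a power of $\log n$, no rotation-equivariant method (1) halves its error on a Gaussian linear system in polynomially many steps. With additive noise, none gets below error $B$, up to logarithms (Theorem 2).

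For Gaussian linear systems, the tolerable corruption fractions are as follows, up to logarithmic factors.

| Methods | Tolerable $\beta$ |
|---|---|
| Weights depending on losses and gradient norms, any $k$ | $n^{-1/2}$ |
| Best equivariant method, $2\le k\le n^{1/4}$ | $n^{-1/4}$ |
| Best equivariant method, $n^{1/4}\le k\le n$ | $(k/n)^{1/3}$ |

Section 2 defines the model and the method. Sections 2.1 and 2.2 prove the upper and lower bounds. Section 3 derives the table, and Section 4 lists what remains open.

### 1.1 Background and related work

**Loss and residual filtering.** Q$k$L-SGD extends min-$k$-loss SGD [2] and quantile Kaczmarz methods [3]. When only the right-hand sides of a random linear system are corrupted, a logarithmic sample size tolerates a constant corruption fraction [4]. In the model of [1], entire components are corrupted. Theorem 2 shows that this raises the necessary sample size to nearly $n$.

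**Bounded-influence updates.** Estimators that bound the influence of each observation, such as the geometric median, have bias of order $\beta\sqrt n$ [5, 6]. Normalized gradient methods have a corresponding threshold [7]. Proposition 1 is a version of this classical obstruction and serves as a baseline.

**Robust gradient estimation.** Spectral methods remove the dependence on dimension when a batch has at least order $n$ samples [8, 9]. At smaller $k$, their error bounds are of order $\sqrt{n/k}$ for fixed $\beta$. Our floor is the square root of this.

**Methods with history.** Karimireddy, He and Jaggi [10] prove a one-dimensional error floor for aggregation without history and use worker momentum to overcome it. Streaming filters that store vectors across batches achieve dimension-free error [11]. Our lower bound shows that equivariant methods with small batches need such vector memory. Zeno++ [12] scores an update against a gradient from trusted data. We have no trusted data.

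**Robust mean testing.** The closest technical predecessor is the work of Canonne, Hopkins, Li, Liu and Narayanan [13]. Their sample complexity for detecting a mean of norm $\alpha$ under oblivious contamination contains the terms $\sqrt n/\alpha^2$ and $n\beta^3/\alpha^4$. The second agrees with (2) when $\beta k\ge1$. Like them, we exploit the independence of outliers from good samples. However, a test must be correct on a single batch, whereas an SGD step need only point the right way on average. Our method therefore works below the testing threshold, and our lower bound must exclude even an inverse-polynomial drift.

We also use resilience [14], hidden-direction distributions [15], and the duality between moment matching and polynomial approximation [16].

### 1.2 Notation

Throughout, $n$ exceeds a sufficiently large absolute constant, $\ell:=20\log n$, and $C$ denotes absolute constants. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\|y\|_{(s)}$ for the Euclidean norm of the $s$ largest entries of $y$ in absolute value. The function $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$.

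## 2 Framework: gradient-agreement SGD

**Assumption 1 (Sampling and corruption).** Given the past, the $k$ reports at step $t$ are independent. Each is, with probability $1-\beta$, the loss and gradient at $x_t$ of a fresh good component $f$. Otherwise it is drawn from an arbitrary law, which may depend on the past, the solution and the method.

This includes sampling with replacement from a finite sum with a fraction $\beta$ of outliers. It includes smaller fractions too, since outliers may imitate good components.

In (1), the map $\Psi_t$ may be randomized, and it may be chosen using the entire past. We call the method *equivariant* if, for each chosen map, applying an orthogonal matrix to all $k$ gradients applies the same matrix to the step, in distribution. Examples are Q$k$L-SGD, norm clipping, the geometric median, and spectral filtering within a batch. Their thresholds and step sizes may be tuned adaptively.

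Our method is equivariant. It takes the step
$$x_{t+1}=x_t-\eta_t\,\Psi(z_1,\dots,z_k),$$
where $z_j$ is the $j$th reported gradient divided by a scale $\sigma_t$. The schedule $(\eta_t,\sigma_t)$ is deterministic. Set
$$\alpha:=\ell^3(B+B^{2/3}),\qquad \theta:=\min\{1,\alpha/\ell\},\qquad \rho:=\ell^2\sqrt n .$$

**Algorithm 1 (Pair rule, used when $\beta k\le\ell$).** Set $\tau=2\ell\rho$ and $A=\theta/(16\beta)$.

1. Let $p$ be the projection of $z_1$ onto the ball of radius $\rho$.
2. Return $\Psi=\big(1+A\operatorname{clip}(\langle p,z_2\rangle/\tau)\big)\,p$.

To do much harm, an outlier must point strongly against the true gradient. It then disagrees on average with the second sample, which is usually good. Its expected multiplier is negative, so it contributes to descent. The next rule makes this comparison for many gradients at once.

**Algorithm 2 (Batch rule, used when $\beta k>\ell$).** Set
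$$h=\lfloor k/2\rfloor,\quad s=\lceil2\beta k\rceil,\quad \Theta=s\rho\ell^2,\quad \omega=\frac{5\Theta}{h\sqrt s},\quad A=\frac{\theta}{16\omega}.$$
Split the sample into $z_1,\dots,z_h$ and $z'_1,\dots,z'_h$.

1. Find a set $I$ of $h-s$ indices and a vector $c$ such that the matrix with rows $z_i-c$, $i\in I$, has norm at most $\rho$.
2. If $\|c\|\ge6\rho/\sqrt h$, return $\alpha c/\|c\|$. Otherwise let $Z$ have rows $z_i$, $i\in I$, and put $y_j=Zz'_j$.
3. Find a set $J$ of $h-s$ indices and a vector $y$ such that $\|\sum_{j\in S}(y_j-y)\|_{(s)}\le\Theta$ for all $S\subseteq J$ with $|S|\le s$.
4. Let $\hat y$ be the average of $y_j$ over $J$, and return $\Psi=h^{-1}Z^\top(\mathbf 1+A\hat y)$.

If a search fails, or if $\|\Psi\|>n^2$, return $0$ instead. Each search takes a uniformly random feasible set and its feasible center of least norm.

### 2.1 Analysis for sample sizes above the threshold

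**Assumption 2 (Model setting).** Let $F_G=\mathbb Ef$ have minimum $F^*$, and suppose $\nabla F_G=\mathbb E\nabla f$.

I. **Objective.** $F_G$ has $L$-Lipschitz gradient and $\|\nabla F_G\|^2\ge2\mu(F_G-F^*)$. The latter holds if $F_G$ is $\mu$-strongly convex.

II. **Directional noise.** For every $x$, every unit vector $w$, and every $\sigma>0$ with $\sigma^2\ge\sigma_0^2+K^2\mu(F_G(x)-F^*)$,
$$\mathbb E\exp\big(|\langle\nabla f(x)-\nabla F_G(x),w\rangle|/\sigma\big)\le2 .$$

The case $\sigma_0=0$ is interpolation.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $2\le k\le n$, $1/n\le\beta\le1/200$ and $K\alpha\le1/3$. Let $\Delta_0\ge F_G(x_0)-F^*$ and $\delta\in(0,1/2)$, and let $\varepsilon\in(0,\Delta_0)$ satisfy*
$$\varepsilon\ge4\alpha^2\sigma_0^2/\mu .$$
*Put $M=\lceil\log_2(\Delta_0/\varepsilon)\rceil$. There is a schedule for which $F_G(x_T)-F^*\le\varepsilon$ with probability at least $1-\delta$, where*
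$$T\le CM\frac{L}{\mu\gamma^2}\log\frac{ML}{\mu\gamma\delta}.$$
*Here $\gamma=\beta/(\ell\sqrt n)$ for the pair rule and $\gamma=n^{-3}$ for the batch rule.*

The main task is to show that $\mathbb E\Psi$ is a descent direction. Lemmas 1 and 2 do this in the following *normalized setting*, with $k$ and $\beta$ as in the theorem. The inputs are independent and identically distributed, and each is good with probability $1-\beta$. A good input equals $rv+g$, where
$$\|v\|=1,\qquad r\ge\alpha,\qquad \mathbb Eg=0,\qquad \mathbb Ee^{|\langle g,w\rangle|}\le2\ \text{ for all unit }w.$$
It follows that $\mathbb E|\langle g,w\rangle|\le1$ and $\mathbb E\langle g,w\rangle^2\le2$. Also,
$$\mathbb P(|\langle g,w\rangle|>\ell)\le2n^{-20},\qquad \mathbb P(\|g\|>\ell\sqrt n)\le2n^{-19}.\tag{3}$$
The definitions of the parameters give
$$\beta\le B\le n^{1/4},\qquad \theta\alpha^2\ge\ell^6B^2,\qquad \theta\ell\le r,\qquad \theta\ge128\beta.\tag{4}$$

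**Lemma 1.** *If $\beta k\le\ell$, the pair rule satisfies $\langle\mathbb E\Psi,v\rangle\ge\alpha/4$.*

*Proof.* Condition on $p$, and put
$$t=\langle p,v\rangle,\qquad u=\min\{r|t|/\tau,\,1/2\},\qquad \phi=\operatorname{clip}(\langle p,z_2\rangle/\tau).$$
Suppose $t\ne0$ and $z_2=rv+g$ is good. With $\xi=\operatorname{sign}(t)\langle p,g\rangle/\tau$, monotonicity of the clip gives
$$\operatorname{sign}(t)\,\phi\ge\operatorname{clip}(u+\xi)\ge u+\xi-(\xi-1/2)_+ .$$
Here $\mathbb E\xi=0$ and $\mathbb E(\xi-1/2)_+\le n^{-20}\le\beta$. If $z_2$ is an outlier, we use only $|\phi|\le1$. Hence $\operatorname{sign}(t)\,\mathbb E[\phi\mid p]\ge u/2-2\beta$, and for every $p$,
$$\mathbb E[\langle\Psi,v\rangle\mid p]\ \ge\ t-\frac\theta8|t|+\frac A2|t|u.\tag{5}$$

*Suppose $z_1$ is an outlier.* By (4), $A\ge8$, so the right side of (5) is nonnegative if $u=1/2$. Otherwise it is at least
$$-2|t|+\frac{Art^2}{2\tau}\ge-\frac{2\tau}{Ar}.$$
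Since $\beta k\le\ell$, we have $\beta^2\sqrt n\le2\sqrt\ell\,B^2$. Thus outliers reduce the total expectation by at most
$$\frac{2\beta\tau}{Ar}\le\frac{64\ell^3\beta^2\sqrt n}{\theta\alpha}\le128\,\ell^{-5/2}\alpha .$$

*Suppose $z_1$ is good.* Drop the last term of (5). If $r\le\rho/2$, then (3) and Cauchy–Schwarz give $\mathbb E\|p-z_1\|\le n^{-5}$. Therefore
$$\mathbb E\big[t-\tfrac\theta8|t|\big]\ge r-\tfrac\theta8(r+1)-2n^{-5}\ge\alpha/2 .$$
If $r>\rho/2$, then $\|g\|\le r/4$, and hence $t\ge\rho/3$, except with probability $2n^{-19}$. The same expectation is then at least $\rho/4\ge\alpha$.

Combining the good and outlier cases proves the lemma. ∎

**Lemma 2.** *If $\beta k>\ell$, the batch rule satisfies $\langle\mathbb E\Psi,v\rangle\ge\alpha/4$.*

*Proof.* Put $b=s/h$, so that $b\le5\beta\le1/40$. Let $G$ and $G'$ be the good indices in the two halves, with noise vectors $g_i$ and $g'_j$.

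**Step 1 (The first half).** With probability at least $1-n^{-10}$, the following hold.

(i) There are at most $s$ outliers.

(ii) The matrix with rows $g_i$, $i\in G$, has norm at most $\rho$.

(iii) $|\langle g_i,v\rangle|\le\ell$ for all $i\in G$, and $|\sum_{i\in G}\langle g_i,v\rangle|\le\ell^2\sqrt h$.

Part (i) follows from the Chernoff bound
$$\mathbb P(\operatorname{Bin}(h,\beta)\ge2\beta h+u)\le e^{-u}.\tag{6}$$
For (ii), truncate at $\|g_i\|\le\ell\sqrt n$ using (3). The matrices $g_ig_i^\top$ then have norm at most $n\ell^2$, and their expected sum has norm at most $2h$. The matrix Chernoff inequality [17] bounds the failure probability by $n(2eh/\rho^2)^{\ell^2}$. Part (iii) follows from (3) and Bernstein's inequality.

Fix a first half satisfying (i)–(iii). Line 1 is feasible with $I\subseteq G$ and $c=rv$. Any feasible $I$ contains at least $h-2s$ good indices. Subtracting the two matrices on these rows gives $\sqrt{h-2s}\,\|c-rv\|\le2\rho$, so
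$$\|c-rv\|\le3\rho/\sqrt h.$$
If the rule returns in line 2, the angle between $c$ and $v$ is at most $\pi/6$, and $\langle\Psi,v\rangle\ge\alpha/2$. We may therefore assume that it continues. Then
$$\|Z\|\le7\rho,\qquad r\le9\rho/\sqrt h.\tag{7}$$

**Step 2 (The second half).** Fix a unit vector $a$ and a set $S\subseteq G'$ with $|S|\le s$. By (7) and Markov's inequality,
$$\mathbb P\Big(\sum_{j\in S}\langle Z^\top a,g'_j\rangle>\Theta/2\Big)\le2^se^{-s\ell^2/14}.$$
Take a union bound over at most $(h+1)^s$ sets $S$, at most $h^s$ supports of size $s$, and a $\frac12$-net of at most $5^s$ unit vectors on each support. This gives an event $\mathcal E$, of probability at least $1-n^{-10}$, on which the second half satisfies (i), (ii) and
$$\Big\|\sum_{j\in S}Zg'_j\Big\|_{(s)}\le\Theta\qquad\text{for all }S\subseteq G',\ |S|\le s.\tag{8}$$

Put $t=Zv$. On $\mathcal E$, line 3 is feasible with center $rt$. For any feasible $(J,y)$, apply (8) and the constraint of line 3 to $s$ indices of $J\cap G'$. This yields $\|y-rt\|_{(s)}\le2\Theta/s$. Now write
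$$\hat y=rt+\frac1{h-s}\sum_{j\in G'}Zg'_j+d,\qquad (h-s)\,d=\sum_{j\in J\setminus G'}(y_j-rt)-\sum_{j\in G'\setminus J}Zg'_j .$$
Each of the last two sums has at most $s$ terms. Their $\|\cdot\|_{(s)}$ norms are at most $3\Theta$ and $\Theta$. Consequently
$$\|d\|_{(s)}\le\omega\sqrt s,\qquad \|d\|\le\sqrt{h/s}\,\|d\|_{(s)}\le\omega\sqrt h.\tag{9}$$
Since $A\le h/\rho$, the bounds (ii), (7) and (9) give $\|\Psi\|\le C\rho^2\le n^2$. So the output is not replaced by zero on $\mathcal E$.

**Step 3 (The drift).** On $\mathcal E$,
$$\langle\Psi,v\rangle=\frac1h\sum_{i\in I}t_i+\frac{Ar}h\|t\|^2+\frac Ah\langle t,d\rangle+X,\qquad X:=\frac{A}{h(h-s)}\sum_{j\in G'}\langle Z^\top t,g'_j\rangle .$$
Define $u\ge0$ by $u^2=h^{-1}\sum_{i\in I\setminus G}t_i^2$. At most $s$ good indices are missing from $I$, so (iii) gives
$$\frac1h\sum_{i\in I}t_i\ge0.95\,r-\frac{\ell^2}{\sqrt h}-b\ell-\sqrt b\,u .$$
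Use the first bound of (9) on the outlier coordinates and the second on the good coordinates. With (4), this gives
$$\frac Ah|\langle t,d\rangle|\le A\omega\big(\sqrt b\,u+r+\ell\big)\le\sqrt b\,u+r/8 .$$
Since $Aru^2-2\sqrt b\,u\ge-b/(Ar)$, we conclude that
$$\langle\Psi,v\rangle-X\ \ge\ 0.8\,r-\frac{\ell^2}{\sqrt h}-b\ell-\frac{b}{Ar}.\tag{10}$$

We have $B^4\ge\beta^3n/(2k)\ge k^{-3}$. Hence $\ell^2/\sqrt h\le2\alpha/\ell$, and also $b\ell\le5\alpha/\ell^2$. Moreover $b\omega=5\ell^4\sqrt{nb^3/h}\le C\ell^4B^2$, so (4) gives $b/(Ar)\le C\alpha/\ell^2$. The right side of (10) is therefore at least $\alpha/2$.

Given the first half, $X$ has mean zero and $\mathbb EX^2\le C\rho^2\le n^2$. Thus
$$|\mathbb E[X\mathbf 1_{\mathcal E}]|=|\mathbb E[X\mathbf 1_{\mathcal E^c}]|\le n^{-4}.$$
The exceptional events of Steps 1 and 2 contribute at least $-2n^{-8}$, because $\|\Psi\|\le n^2$ always. Since $\alpha\ge1/n$, the lemma follows. ∎

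*Proof of Theorem 1.* For every input, $\|\Psi\|\le H:=\alpha/(4\gamma)$. Indeed, the pair rule has $\|\Psi\|\le\rho\theta/(8\beta)$, and the batch rule has $\|\Psi\|\le n^2$.

We run $M$ phases, at levels $\Delta=\Delta_02^{-j}$ for $0\le j<M$. Each level exceeds $\varepsilon$. Within a phase, put $U_t=(F_G(x_t)-F^*)/\Delta$ and restart time at zero. We show that a phase starting with $U_0\le1$ ends with $U\le1/2$, except with probability $\delta/M$.

**Step 1 (The schedule).** Let $\lambda=\gamma\sqrt{\mu/L}$ and $\zeta=\lambda^2/144$. Let $\nu=C\log(M/(\zeta\delta))$ and $\vartheta=\lambda/(36\nu)$. The phase takes $N=\lceil\nu/\zeta\rceil$ steps with
$$\sigma^2=\frac{\mu\Delta}{2\alpha^2},\qquad \eta=\frac{\vartheta}{H}\sqrt{\frac\Delta L}.$$
The hypotheses give $\sigma_0^2+2K^2\mu\Delta\le\sigma^2$. Also, $U_t\ge1/4$ implies $\|\nabla F_G(x_t)\|\ge\alpha\sigma$. So the normalized setting holds whenever $1/4\le U_t\le2$.

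**Step 2 (One step).** If $U_t\le2$, smoothness gives $\|\nabla F_G(x_t)\|\le2\sqrt{L\Delta}$ and hence $|U_{t+1}-U_t|\le3\vartheta$. If also $U_t\ge1/4$, Lemmas 1 and 2 give, conditionally on the past,
$$\mathbb E_t[U_{t+1}-U_t]\le-\vartheta\lambda/\sqrt2+\vartheta^2/2\le-\vartheta\lambda/2 .$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\mathbb E_te^{\nu(U_{t+1}-U_t)}\le1-\zeta$. If instead $U_t<1/4$, then $e^{\nu U_{t+1}}\le2e^{\nu/4}$.

**Step 3 (One phase).** Let $W_t=e^{\nu U_t}\mathbf 1\{U_j\le2\text{ for all }j<t\}$. By Step 2,
$$\mathbb EW_t\le e^{\nu-\zeta t}+2e^{\nu/4}/\zeta .$$
By Markov's inequality, the probability that some $U_t$ exceeds $2$, or that $U_N>1/2$, is at most $3(N+1)e^{-\nu/4}/\zeta\le\delta/M$. A union bound over the phases completes the proof, with $T=MN$. ∎

### 2.2 Analysis for sample sizes below the threshold

The lower bound already holds in two basic models.

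- **Gaussian linear system.** $f(x)=\frac12\langle\mathbf a,x-x^*\rangle^2$ with $\mathbf a\sim\mathcal N(0,I_n)$.
- **Gaussian location.** $f(x)=\frac12\|x-y\|^2$ with $y\sim\mathcal N(x^*,I_n)$.

**Theorem 2.** *Let $k\ge1$ and $0<\beta<1/2$. Let $D\ge\ell$ be an integer with $B\ge16D^2$. There are outlier laws, depending only on $x_t-x^*$, for which every equivariant method satisfies (a) and (b), each with probability at least $1-e^{-D/10}$.*

*(a) In the linear system, $\|x_t-x^*\|\ge\frac12\|x_0-x^*\|$ for all $t\le e^{D/10}$.*

*(b) In the location model, if $\|x_0-x^*\|\ge B$, then $\|x_t-x^*\|\ge B/(64D^{5/4})$ for all $t\le e^{D/10}$.*

*Without equivariance, the following still holds.*

*(c) For every method and every $x_0$, there are a linear system with $\|x_0-x^*\|=1$ and a fixed law of corrupted equations such that $\mathbb E\|x_1-x^*\|^2\ge1-e^{-D/4}$.*

Part (c) excludes any guarantee $\mathbb E\|x_t-x^*\|^2\le\kappa^t\|x_0-x^*\|^2$, the form proved in [1], with $1-\kappa>e^{-D/4}$.

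For the proof, set
$$R=\frac12\Big(\frac n{\beta k+D}\Big)^{1/4},\qquad a_0=\frac{\beta R}{2D},\qquad \delta=e^{-D/4}.$$
The hypothesis on $B$ implies
$$4\sqrt D\le\frac B{4D^{5/4}}\le a_0\le B,\qquad 8D^{3/2}\le R\le n^{1/4},\qquad k\le\frac n{16},\qquad D\le n^{1/8}.\tag{11}$$

The outliers will make the gradient component along $x_t-x^*$ look symmetric to polynomials of low degree. Lemma 3 constructs them. Lemma 4 shows that a small batch cannot detect the remaining asymmetry.

**Lemma 3.** *For $|a|\le a_0$, there is a probability measure $Q_a$ on $[-R,R]$ such that the odd moments of $(1-\beta)\delta_a+\beta Q_a$ vanish up to order $D$. Here $\delta_a$ is the point mass at $a$.*

*Proof.* Let $P$ be an odd polynomial of degree at most $D$ with $|P|\le1$ on $[-R,R]$. Bernstein's polynomial inequality gives $|P'(x)|\le D/\sqrt{R^2-x^2}$. Hence $|P(a)|\le2D|a|/R\le\beta$.

By the Hahn–Banach and Riesz theorems, the functional $P\mapsto-(1-\beta)P(a)/\beta$ on these odd polynomials is represented by a signed measure on $[-R,R]$ of total variation at most one. Replace its negative part by the reflected positive measure, and put the missing mass at zero. Neither change affects integrals of odd polynomials. ∎

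The admissible pairs $(a,Q_a)$ form a compact set, so $Q_a$ can be chosen measurably. For $|a|>a_0$, put $Q_a=\delta_a$.

Given a unit vector $v$ and a real random variable $a$, generate a batch as follows, independently for $j\le k$.

1. Draw a copy $a_j$ of $a$.
2. With probability $1-\beta$ set $t_j=a_j$. Otherwise draw $t_j\sim Q_{a_j}$.
3. Set $z_j=t_jv+g_j$, where $g_j$ is standard Gaussian in $v^\perp$.

**Lemma 4.** *Suppose $\mathbb P(|a|>a_0)\le2e^{-2D}$ and $v$ is uniform on the sphere. Then every possibly randomized function $\Phi$ of $(a_j,z_j)_{j\le k}$ with $\|\Phi\|\le1$ satisfies*
$$|\mathbb E\langle\Phi,v\rangle|\le\delta\qquad\text{and}\qquad \mathbb P\big(|\langle\Phi,v\rangle|>2/R\big)\le\delta .$$

*Proof.* Condition on the internal randomness of $\Phi$ and on the $a_j$. At a cost of $2ke^{-2D}$, assume that all $|a_j|\le a_0$.

**Step 1 (What the samples reveal).** Condition on $(t_j,z_j)$ for some of the indices $j$. Since $\langle z_j,v\rangle=t_j$, this determines the projection $\bar v$ of $v$ onto the span of those $z_j$. By invariance under the rotations fixing that span,
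$$v=\bar v+\sqrt{1-\|\bar v\|^2}\;w,\tag{12}$$
where $w$ is uniform on the unit sphere of its orthogonal complement. The complement has dimension at least $n/2$.

By (6), with probability at least $1-e^{-D}$,
$$\sum_jt_j^2\le ka_0^2+(2\beta k+D)R^2\le\frac{3n}{16R^2}.$$
The Gram matrix of the $z_j$ dominates that of the $g_j$. A $k\times(n-1)$ standard Gaussian matrix has smallest singular value at least $\sqrt{n-1}-\sqrt k-u$, except with probability $e^{-u^2/2}$ [18]. For $u=\sqrt n/8$ this bound is at least $\sqrt n/2$. Hence $\|\bar v\|^2\le\frac4n\sum_jt_j^2$, and
$$\|\bar v\|\le1/R\quad\text{with probability at least }1-2e^{-D}.\tag{13}$$
This remains true if any of the $t_j$ are drawn from their reflected laws.

Now condition on all $k$ pairs. Then $\mathbb P(|\langle\Phi,w\rangle|>1/R)\le2e^{-n/(4R^2)}$. Together with (11) and (13), this proves the second claim.

**Step 2 (Reflecting one sample).** Replace the laws of $t_1,\dots,t_k$ by their reflections, one at a time. Reflecting all of them is equivalent to replacing $v$ by $-v$, so it changes the sign of $\mathbb E\langle\Phi,v\rangle$. It suffices to bound the effect of one replacement, say at index $i$.

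Condition on $(t_j,z_j)_{j\ne i}$ and assume $\|\bar v\|\le1/R$. Let $\phi_m$ be the orthonormal Hermite polynomials, and put
$$c_m=\mathbb E[\phi_m(t_i)-\phi_m(-t_i)].$$
By Lemma 3, $c_m=0$ for $m\le D$. Also $c_m^2\le4\,\mathbb E\phi_m(t_i)^2$.

Consider the change in the vector measure $S\mapsto\mathbb E[v\mathbf 1\{z_i\in S\}]$ caused by the replacement. We claim that its density with respect to $\mathcal N(0,I_n)$ is
$$\Lambda(z)=\sum_{m>D}c_m\,\mathbb E_v\big[v\,\phi_m(\langle v,z\rangle)\big].$$
Given $v$ and $t_i$, the vector $z_i$ is a standard Gaussian conditioned on $\langle v,z\rangle=t_i$. Expanding this conditional expectation in Hermite polynomials shows that the two measures integrate every polynomial equally. Step 3 shows that the series converges in $L^2$. Both measures then have exponential moments, so they coincide.

The replacement therefore changes the conditional expectation of $\langle\Phi,v\rangle$ by at most $\|\Lambda\|_{L^2}$. Let $v'$ be a conditionally independent copy of $v$, and put $\chi=\langle v,v'\rangle$. Orthogonality gives
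$$\|\Lambda\|_{L^2}^2=\sum_{m>D}c_m^2\,\mathbb E\chi^{m+1}\le4\sup_{|t|\le R}\ \mathbb E\sum_{m>D}\phi_m(t)^2|\chi|^m.\tag{14}$$

**Step 3 (The Hermite tail).** Mehler's formula states that, for $0\le u<1$,
$$\sum_{m\ge0}\phi_m(t)^2u^m=(1-u^2)^{-1/2}e^{t^2u/(1+u)}.$$
By (12), $\chi=\|\bar v\|^2+(1-\|\bar v\|^2)\xi$, where $\xi$ is one coordinate of a uniform unit vector in dimension at least $n/2$. In particular, $\mathbb Ee^{u\xi}\le e^{u^2/n}$ for all real $u$, and $\mathbb E(1-\xi^2)^{-1}\le2$.

If $|\chi|\le1/4$, apply Mehler's formula with $u=2|\chi|$. The inner sum in (14) is at most $2^{1-D}e^{2R^2|\chi|}$. Its expectation is at most $C2^{-D}$, because $R^2\|\bar v\|^2\le1$ and $R^4\le n$.

If $|\chi|>1/4$, then $|\xi|>1/8$, and the inner sum is at most
$$e^{R^2}(1-\chi^2)^{-1/2}\le2e^{R^2}(1-\xi^2)^{-1/2}.$$
By Cauchy–Schwarz, this case contributes at most $Ce^{R^2-n/512}\le2^{-D}$.

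Including the exception in (13), each replacement changes $\mathbb E\langle\Phi,v\rangle$ by at most $C2^{-D/2}$. Since $k\le e^{D/20}$, the total, with the initial cost $2ke^{-2D}$, is at most $\delta$. ∎

*Proof of Theorem 2.* Write $x_t-x^*=rv$ with $\|v\|=1$ and $r>0$. Let $r^+$ be the next distance to $x^*$, put $r_*=a_0/2$, and let $\xi\sim\mathcal N(0,1)$.

**Step 1 (The outliers).** In the linear system, use the batch of Lemma 4 with $a=|\xi|$. Report the loss $r^2a_j^2/2$ and the gradient $ra_jz_j$. When $t_j=a_j$, this is the law of a good report. An outlier's report is that of an equation with row $z_j$ and residual $ra_j$.

In the location model, if $r\le r_*$, use $a=r+\xi$. Report the gradient $z_j$ and the loss $\|z_j\|^2/2$. If $r>r_*$, the outliers imitate good components. By (11), both choices of $a$ meet the hypothesis of Lemma 4.

For (c), take $r=1$ and $v$ uniform, and let $\hat v$ be the posterior mean of $v$ given the batch. Lemma 4 with $\Phi=\hat v$ gives $\mathbb E\|\hat v\|^2\le\delta$. Every step $\Psi$ therefore has
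$$\mathbb E\|v-\Psi\|^2\ge1-\mathbb E\|\hat v\|^2\ge1-\delta .$$
Some fixed $v$ satisfies the same inequality, which proves (c).

**Step 2 (A step under attack).** Condition on the past, and let $\Psi$ be the step. By equivariance, the law of $(\|\Psi\|,\langle\Psi,v\rangle)$ is the same for every $v$. We may thus compute with $v$ uniform. Put
$$u=\|\Psi\|/r,\qquad c=\langle\Psi,v\rangle/\|\Psi\|,\qquad c_0=2/R,$$
with $c=0$ if $\Psi=0$. Call the step *regular* if $|c|\le c_0$. By Lemma 4, it is regular with probability at least $1-\delta$.

We have $(r/r^+)^{2D}=(1-y)^{-D}$, where $y=2uc-u^2$. For a regular step with $u\ge2c_0$, we have $y\le0$. For a regular step with $u<2c_0$, we have $|y|\le4uc_0\le1/(2D^3)$. Taylor's theorem and $32Dc_0^2\le1$ then give
$$(1-y)^{-D}\le1+Dy+2D^2y^2\le1+2Duc .$$
In both cases $(r/r^+)^{2D}\le1+\langle\Phi,v\rangle$, where
$$\Phi=(2D/r)\,\Psi\,\mathbf 1\{u<2c_0\},\qquad \|\Phi\|\le8D/R\le1.$$
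Since $1+\langle\Phi,v\rangle\ge0$ always, Lemma 4 yields
$$\mathbb E\big[(r/r^+)^{2D}\,\mathbf 1\{\text{regular}\}\big]\le1+\delta.\tag{15}$$

**Step 3 (A step from far away).** In the location model with $r>r_*$, call the step regular if $r^+>r_*/4$. Choose a vector $e_0$ of norm $\sqrt{r^2-r_*^2}$. Take a maximal family of unit vectors $w_j\perp e_0$ with pairwise distances above $1/2$. The caps $\{\langle w,w_j\rangle\ge7/8\}$ cover the unit sphere of $e_0^\perp$, and each has measure at most $e^{-n/3}$. So the family has at least $e^{n/3}$ members.

The vectors $e_j=e_0+r_*w_j$ all have norm $r$. The events $\{\|\Psi-e_j\|\le r_*/4\}$ are disjoint. One of them therefore has probability at most $e^{-n/3}$ when the gradients are drawn from $\mathcal N(e_0,I_n)$.

Changing their mean to $e_j$ gives a likelihood ratio with second moment $e^{kr_*^2}\le e^{n/16}$. By Cauchy–Schwarz, that event then has probability at most $e^{-n/8}\le\delta$. By equivariance, this bounds the probability of an irregular step at every point at distance $r$.

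**Step 4 (The trajectory).** Let $r_t=\|x_t-x^*\|$ and $T=\lfloor e^{D/10}\rfloor$. Put $\bar r=r_0$ in case (a), and $\bar r=r_*/4$ in case (b). Define
$$W_t=(\bar r/r_t)^{2D}\,\mathbf 1\{\text{the first }t\text{ steps are regular}\}.$$
Then $W_0\le1$. By (15) and Step 3, $\mathbb EW_{t+1}\le(1+\delta)\mathbb EW_t+1$. Hence $\mathbb EW_t\le2(T+1)$ for $t\le T$, and
$$\mathbb P\big(r_t\le\bar r/2\text{ for some }t\le T\big)\le T\delta+2T(T+1)4^{-D}\le e^{-D/10}.$$
This is (a). It is also (b), since there $\bar r/2=a_0/16\ge B/(64D^{5/4})$. ∎

## 3 Consequences for the two models

### 3.1 Gaussian linear systems

**Corollary 1.** *Let $2\le k\le n$ and $\beta_k=\max\{n^{-1/4},(k/n)^{1/3}\}$.*

*(a) If $\beta\le\beta_k/\ell^7$, gradient-agreement SGD reaches any accuracy $\varepsilon>0$ within the iteration bound of Theorem 1, applied with corruption parameter $\beta_k/\ell^7$.*

*(b) If $64D^3\beta_k\le\beta<1/2$ for an integer $D\ge\ell$, every equivariant method stalls as in Theorem 2(a).*

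*Proof.* Assumption 2 holds with $L=\mu=1$, $\sigma_0=0$ and an absolute constant $K$, because a product of two Gaussian variables is sub-exponential. Write $\beta=u\beta_k$, and note that
$$B^{-4}=\frac1{\beta^4n}+\frac k{\beta^3n}.$$
For $u\le1$ this gives $B\le u^{3/4}$. At $u=\ell^{-7}$ we get $\alpha\le2\ell^{-1/2}$, so Theorem 1 applies. For $u\ge1$ it gives $B^4\ge u^3/2$, so Theorem 2 applies when $u\ge64D^3$. ∎

At $k=2$, each halving of the error takes $n^{3/2}$ steps, up to logarithms. At the other end, a constant $\beta$ forces $k\ge n/\operatorname{polylog}n$. So a sample size that grows with $r_{\rm sc}$, as in [1], is necessary at constant $\beta$ for every equivariant method.

The next proposition gives the first row of the table. Let $c_n=\mathbb E[|\mathbf a_1|/\|\mathbf a\|]$. This is at most $n^{-1/2}$ and of that order.

**Proposition 1.** *Consider steps that are linear combinations of the sampled gradients, with coefficients depending on the batch only through its losses and gradient norms. If $\beta\ge c_n/(1+c_n)$, then for every $x_0\ne x^*$ there is a law of corrupted equations under which*
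$$\mathbb E\|x_1-x^*\|^2\ge\|x_0-x^*\|^2$$
*for all such steps and all $k$. This includes Q$k$L-SGD for every $q$.*

*Proof.* Let $x_0-x^*=rv$ with $\|v\|=1$. For a good report with loss $f$ and gradient $\mathbf g$, the cosine between $\mathbf g$ and $v$ is $c=2f/(r\|\mathbf g\|)$. Moreover $\mathbb Ec=c_n$ and $\mathbb E[\mathbf g\mid f,\|\mathbf g\|]=c\|\mathbf g\|v$.

With total probability $(1-\beta)c_n\le\beta$, let outliers draw $(f,\|\mathbf g\|)$ from the good law reweighted by $c/c_n$ and report the gradient $-\|\mathbf g\|v$. The remaining outliers report zero. All these reports come from linear equations.

Now every gradient has conditional mean zero given its loss and norm. The step therefore has conditional mean zero given all losses and norms. Jensen's inequality finishes the proof. ∎

Conversely, normalized SGD has drift at least $(1-\beta)c_n-\beta$ along $v$. Below this threshold it converges by Steps 2 and 3 of the proof of Theorem 1.

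### 3.2 Gaussian location

**Corollary 2.** *Let $2\le k\le n$, $1/n\le\beta\le1/200$ and $B\ge1$. Gradient-agreement SGD reaches distance $12\ell^3B$ from $x^*$ within the iteration bound of Theorem 1. Under the hypotheses of Theorem 2(b), no equivariant method gets closer than $B/(64D^{5/4})$ in $e^{D/10}$ steps, except with probability $e^{-D/10}$.*

*Proof.* Assumption 2 holds with $L=\mu=1$, $K=0$ and $\sigma_0=2$. Theorem 1 with $\varepsilon=16\alpha^2$ gives distance at most $6\alpha\le12\ell^3B$. The second claim is Theorem 2(b). ∎

For fixed $\beta$, the optimal floor is thus $(n/k)^{1/4}$, up to logarithms.

## 4 Conclusions and Future Work

The quantity $B$ determines both the threshold for exact recovery and the error floor of robust SGD with sample size $k$. Loss filtering does not attain the recovery threshold, while comparing gradients within a batch does.

Several questions remain open.

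- The pair rule is efficient, but the batch rule uses exhaustive search. We do not know whether $(k/n)^{1/3}$ can be reached with polynomial work per step.
- For $B<1$, our bounds do not identify the exact floor under additive noise.
- For non-equivariant rules, such as the coordinate-wise median, we exclude contraction but do not prove stalling of the whole trajectory.
- Our upper bounds use that outliers do not see the good samples in their own batch. The threshold against outliers that do may be smaller.
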